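# The Sample Complexity of Intrusion Response Against Dynamic Attackers When the Alert Distributions Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intrusion response strategies can be obtained by measuring alerts on an emulated infrastructure, inserting the statistics into a game model, and solving the game. We determine how many measurements this takes. We consider finite discounted zero-sum games with known dynamics and total cost normalized to one. The attacker observes everything. The defender observes alerts drawn from one of $K$ unknown distributions on $M$ values, each of which can be sampled independently beforehand. Let $H$ be the effective horizon, $\varepsilon$ the permitted expected exploitability, and $N=H/\varepsilon^2$.

For the stopping game of Hammar and Stadler, and for every game with one hidden bit, $O(N\log H)$ samples and polynomial time suffice if the distributions are totally positive of order 2 (TP-2), whatever the value of $M$. This number is optimal, and without TP-2 it becomes $\Theta(NM)$. With arbitrary finite hidden state spaces, the answer under TP-2 is $\tilde\Theta(N^{5/4})$ for $K=2$ and $\tilde\Theta(N^{3/2})$ for each fixed $K\ge3$. The lower bounds are worst-case over games and hold for small $\varepsilon$ and sufficiently large $H$ and $M$. For two TP-2 distributions and a fixed horizon, a dynamic attacker can force $\Omega(\varepsilon^{-5/2})$ samples, while $\tilde O(\varepsilon^{-2})$ always suffice against a known static attacker. One of our tools is a version of Blackwell's comparison theorem in Hellinger distance.

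## I. Introduction

Security strategies are increasingly computed from models, and a model of an IT infrastructure has to be fitted to measurements. Hammar and Stadler [1] developed a complete method of this kind. They describe intrusion response as a partially observed stopping game, estimate its alert distributions on an emulation system, and learn strategies in a simulator built from the estimates. Emulation data play the same role in [2]–[5].

The method rests on a premise that has been supported by experiments: a strategy that is nearly optimal in the simulator remains so outside it. The premise is not obvious. The estimates in [1] come from 23,000 measurements of a quantity with 9,000 possible values. Estimation errors recur at every time-step, and a dynamic attacker can steer the play to wherever they matter most. Known sample bounds for unstructured observations grow with the number of possible observations [7].

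In this paper we determine how many measurements are necessary and sufficient for the premise to hold. The deciding property is total positivity of order 2 (TP-2), which [1] assumes in order to obtain threshold best responses. TP-2 does not make the distributions easy to estimate, since every pair of identical distributions satisfies it. Nevertheless, it removes the size of the observation space from the sample complexity.

We make three contributions.

First, we settle the question for games with one hidden bit, which include the game of [1]. Under TP-2, a polynomial-time algorithm needs $O(H\log H/\varepsilon^2)$ samples. We prove a matching lower bound within the game of [1], for large $H$, small $\varepsilon$, and at least $\log H$ alert values.

Second, we determine the worst-case sample complexity under TP-2, up to logarithmic factors, for games with arbitrary finite state and action spaces and sufficiently many alert values. The exponent of $H/\varepsilon^2$ rises from $1$ to $5/4$ with two alert distributions, and to $3/2$ with three or more. With two distributions, dynamic attackers are provably harder to learn against than static ones.

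Third, we prove that approximate dominance between the error curves of two detectors implies approximate simulation in Hellinger distance. This yields a simulator construction that does not depend on the game and can be combined with any solver.

## II. The Intrusion Response Use Case

A defender operates an infrastructure and reads one alert statistic per time-step. It can take defensive actions, which are costly when no intrusion is under way. An attacker chooses when and how to intrude. It knows the defender's strategy and sees everything that the defender sees.

The defender knows the effects and costs of the actions, but it does not know how the alerts are distributed. Before deployment, it runs an emulation system in each operating regime, for example with and without an intrusion, and records the alerts. We assume that the emulation reproduces the alert distributions of the target infrastructure.

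## III. Formalizing the Learning Problem

We use a finite zero-sum stochastic game with one-sided partial observability [9].

**States and actions.** The state at time $t\ge1$ has a public part $x_t\in\mathcal X$ and a hidden part $s_t\in\mathcal S$. The initial state is known. The defender and the attacker simultaneously choose actions $a_t$ and $b_t$. The defender pays $c_t=c(x_t,s_t,a_t,b_t)$, and the next state is drawn from $\mathcal T(\cdot\mid x_t,s_t,a_t,b_t)$.

**Observations.** Each hidden state has a *regime* $\sigma(s)\in\{0,\dots,K-1\}$. At each time $t\ge2$, an observation $o_t\in\mathcal O=\{1,\dots,M\}$ is drawn from $f_{\sigma(s_t)}$. The defender sees the public states, the observations, and its own actions. The attacker sees the whole history. The family $f=(f_k)$ is *TP-2* if
$$f_j(o)f_k(o')\ge f_j(o')f_k(o)\qquad\text{for all } j<k,\ o<o'.$$

**Horizon and scale.** The discount factor is $\gamma=1-1/H$ for an integer $H\ge2$. Let $\rho(x,s)$ be the supremum of $\sum_t\gamma^{t-1}|c_t|$ over all feasible plays from $(x,s)$. We scale the costs so that $\rho\le1$.

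**Exploitability.** Strategies may be randomized and history-dependent. For a defender strategy $\pi$, let
$$W_f(\pi)=\sup_{\text{attacker strategies}}\mathbb E\sum_{t\ge1}\gamma^{t-1}c_t,\qquad V_f=\min_\pi W_f(\pi).$$
The *exploitability* of $\pi$ is $W_f(\pi)-V_f\in[0,2]$.

**Sample complexity.** A learner knows everything except $f$. It receives $n$ independent samples from each $f_k$ and returns a strategy $\hat\pi$. Consider a class of games with given $H$, $K$, $M$, and a class of families $f$. We write $n^*$ for the least $n$ such that every game in the class has a learner with $\mathbb E[W_f(\hat\pi)-V_f]\le\varepsilon$ for every $f$ in the class.

**Classes of games.** A game has *one hidden bit* if $\mathcal S=\{0,1\}$ and $\sigma(s)=s$. The attacker is *static* if it has only one action, so that its behavior is part of the known kernel $\mathcal T$.

**The stopping game.** In the game of [1], the hidden bit indicates an intrusion and is initially 0. The public state records the number $l\le L$ of remaining defensive stops, or that the game has ended. The attacker may start an intrusion, which takes effect at the next step. It may later abort, which ends the game with no cost in that step. Otherwise, a stop costs $|R_{\rm cost}|/l$ without an intrusion and earns $R_{\rm st}/l$ during one, and every other step of an intrusion costs $|R_{\rm int}|$. The game also ends at the last stop, and with probability $\phi_l$ per step of an intrusion. After scaling, this is a game with one hidden bit.

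**Notation.** Logarithms are natural. The symbols $C$, $\lesssim$, and $\gtrsim$ involve absolute constants, and $C_K$ depends only on $K$. We write $p\psi=\sum_op(o)\psi(o)$, and $\Lambda p$ for the image of $p$ under a Markov kernel $\Lambda$. The Hellinger distance $h$ is defined by $h^2(p,q)=1-\sum_o\sqrt{p(o)q(o)}$.

## IV. Sample Complexity Analysis and Our Algorithms

### A. The Number of Measurements

**Theorem 1.** *Let $0<\varepsilon\le1/2$ and $N=H/\varepsilon^2$. There are absolute constants $\varepsilon_0>0$, $H_0$, and $M_0$ for which the following holds, where every lower bound assumes $\varepsilon\le\varepsilon_0$.*

*(A) For games with one hidden bit and TP-2 families, $n^*\lesssim N\log H$. Algorithm 1 attains this bound in time polynomial in $n$, $H$, and the size of the game. If $H\ge H_0$ and $M\ge\log H$, then $n^*\gtrsim N\log H$, already for a stopping game with $L=1$.*

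*(B) For all games with $K=2$ and TP-2 families, $n^*\lesssim(N\log N)^{5/4}$. If $M\ge N^{1/4}$, then $n^*\gtrsim N^{5/4}$.*

*(C) For all games with $K\ge3$ regimes and TP-2 families, $n^*\le C_KN^{3/2}\log^3N$. If $H\ge H_0$ and $M\ge N^{1/2}$, then $n^*\gtrsim N^{3/2}$, already with three hidden states.*

*(D) For all games and arbitrary families, $n^*\lesssim KMN$. If $K\ge2$, $H\ge H_0$, and $M\ge M_0$, then $n^*\gtrsim MN$, already for a stopping game with $L=1$.*

*(E) For games with a static attacker, $K=2$, and TP-2 families, $n^*\lesssim H^4\varepsilon^{-2}\log^2N$.*

*Proof.* See the Appendix. ∎

None of the sample bounds depends on the number of states or actions.

### B. Our Algorithm for One Hidden Bit

We describe defender strategies through promised continuation values, in the manner of [10], [9]. A *promise* is a vector $w=(w(0),w(1))$ that bounds the remaining cost in each hidden state.

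Fix a pair $p=(p_0,p_1)$ of distributions. An action distribution $\pi$ and continuation promises $w_{a,x',o}$ *enforce* $w$ at $x$ under $p$ if, for all $s$ and $b$,
$$w(s)\ge\sum_a\pi(a)\Big[c(x,s,a,b)+\gamma\sum_{x',s'}\mathcal T(x',s'\mid x,s,a,b)\sum_op_{s'}(o)\,w_{a,x',o}(s')\Big].\tag{1}$$
The enforcement is *monotone* if $w_{a,x',o}(0)$ is non-decreasing and $w_{a,x',o}(1)$ is non-increasing in $o$.

A *$p$-certificate* is a family $(\mathcal K_x)$ of non-empty bounded sets such that every $w\in\mathcal K_x$ has a monotone enforcement under $p$ with $w_{a,x',o}\in\mathcal K_{x'}$. A strategy $\pi$ *follows* the certificate from $w\in\mathcal K_{x_1}$ if it starts with promise $w$, always plays such an enforcement of its current promise $w_t$, and then adopts the continuation. By (1), the process $\sum_{i<t}\gamma^{i-1}c_i+\gamma^{t-1}w_t(s_t)$ is then a bounded supermartingale against every attacker. Hence
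$$W_p(\pi)\le w(s_1).\tag{2}$$

Algorithm 1 computes a certificate for the raw empirical distributions. The monotonicity constraint is what prevents overfitting.

> **Algorithm 1: Monotone certificate elimination**
>
> 1. Let $\hat f_0,\hat f_1$ be the empirical distributions, and let $\delta=1/(nH)$.
> 2. Set $\mathcal K_x=(\delta\mathbb Z\cap[-3,3])^2$ for every $x$.
> 3. While some $w\in\mathcal K_x$ has no monotone enforcement under $\hat f$ with continuations in $\operatorname{conv}\mathcal K_{x'}$, delete it.
> 4. Store one such enforcement for each remaining point. Let $\hat w$ minimize $w(s_1)$ over $\mathcal K_{x_1}$.
> 5. Return the finite-state controller that starts at $\hat w$, plays the stored action distribution, and after $(a,x',o)$ moves to a random point of $\mathcal K_{x'}$ with mean $w_{a,x',o}$.

### C. Building a Simulator for General Games

With more hidden states, we group the observations into a few intervals and estimate the probabilities of these intervals. To bound the information lost by grouping, we use the following comparison theorem.

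For a pair $p=(p_0,p_1)$, let $\mathcal E(p)$ be the set of error points $(p_0\varphi,\ 1-p_1\varphi)$ of randomized tests $0\le\varphi\le1$. Put $\angle x=\arcsin\sqrt x$. For $u,v\in[0,1]^2$, write $u\preceq_\eta v$ if $\angle u_i\le\angle v_i+\eta$ for $i=1,2$.

**Theorem 2.** *Let $p$ and $q$ be pairs of distributions on finite sets, and let $0<\eta\le1/2$. Suppose that for every $v\in\mathcal E(q)$ there is $u\in\mathcal E(p)$ with $u\preceq_\eta v$. Then there is a Markov kernel $\Lambda$ such that*
$$h^2(\Lambda p_k,q_k)\le\eta^2\log(4/\eta),\qquad k=0,1.$$

*Proof.* See Appendix B. ∎

The hypothesis is necessary up to the logarithm. Indeed, two Bernoulli distributions with means $x,y$ satisfy $h^2=1-\cos(\angle x-\angle y)$, and applying a test cannot increase $h$.

The theorem also lets the defender learn which statistic to monitor. In the next statement, $\mathcal O$ may consist of high-dimensional log records.

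**Corollary 1.** *Let $K=2$. Let $\mathcal G$ be a known class of real functions on $\mathcal O$ whose sets $\{g>\lambda\}$ have VC dimension at most $d\ge1$. In place of TP-2, assume that $f_1/f_0\in[0,\infty]$ is a non-decreasing function of some unknown $g^*\in\mathcal G$. Then $\tilde O(N^{5/4}+dN)$ samples suffice for every game.*

*Proof.* See Appendix C. ∎

## V. Discussion of the Results

(*i*) Parts (A) and (D) quantify the value of TP-2 in the stopping game. It replaces a factor $M$ by $\log H$. In [1], $M=9000$ and $\log H\approx4.6$. Our constants are not optimized, so we draw no conclusion about the particular data set of [1].

(*ii*) The value reported by Algorithm 1 can be trusted even if TP-2 fails. The bound $W_f(\hat\pi)\le\hat w(s_1)+18\kappa$ in Appendix A, where $\mathbb E\kappa\lesssim\sqrt{H\log H/n}$, holds for all $f$.

(*iii*) Dynamic attackers have a statistical price. For every fixed $H\ge2$, parts (B) and (E) separate $\Omega(\varepsilon^{-5/2})$ from $\tilde O(\varepsilon^{-2})$. In the hard game, the attacker selects after training a test that detects the defender's estimation error. That game has exponentially many attacker actions and hidden states in $N^{1/4}$.

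(*iv*) The simulators behind (B) and (C) do not depend on the game. By Lemma 4, the exploitability of any approximate solution in the simulator simply adds to our bound. We do not claim that these general games can be solved in polynomial time.

## VI. Related Work

### A. Learning Security Strategies from Emulation

The game and the emulation method are those of Hammar and Stadler [1]; see also [2]–[5]. Hammar, Li, Stadler, and Zhu [6] treat misspecified models and prove that the players' conjectures converge to best fits. To our knowledge, this literature has no minimax bound relating the number of measurements to exploitability.

### B. Learning under Partial Observability

The closest work is that of Lee, Agarwal, Dann, and Zhang [7], who learn POMDPs whose hidden states are revealed during training. Their tabular bounds are linear in $M$, and they show that this is necessary. They also learn the dynamics, which we take as known. Cai, Liu, Oikonomou, and Zhang [8] study such privileged information in games. Learning in partially observable Markov games under other structural conditions is studied in [14], [15].

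Part (D) recovers the linear dependence found in [7], inside the stopping game and with the exact dependence on $H$. The remaining parts differ in kind: they are independent of $M$ for a class of observation models that cannot itself be estimated with a number of samples independent of $M$. Our variance argument is inspired by [16]. Hellinger bounds on trajectories, as in Lemma 4(i), are standard [17].

### C. Comparison of Experiments and Order-Restricted Inference

Blackwell [11] proved the exact case of Theorem 2, and Torgersen [12] gives a version in total variation. That distance can grow linearly over $H$ steps, while Hellinger distance grows like $\sqrt H$. When $p$ is uninformative, Theorem 2 is essentially the binary reverse data processing inequality of Pensia, Jog, and Loh [13]. Their Lemma 3.6 shows that the logarithm cannot be removed.

The optimality of monotone rules under TP-2 goes back to Karlin and Rubin [18]. Pooling adjacent violators is a standard method for estimation under this order [19]. Omnipredictors [20] serve many one-step losses with one predictor, while our simulators serve sequential games. We also use classical arguments for polygonal approximation [21], maximum likelihood over finite classes [22], and mixture lower bounds [23].

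## VII. Conclusion and Future Work

For known dynamics and independent labeled measurements, we have determined the worst-case sample complexity of intrusion response in the parameter ranges of Theorem 1. The bounds match up to constants for one hidden bit, and up to logarithms for general games with a fixed number of regimes.

Three questions remain open: the logarithmic factors in (B) and (C), the optimal dependence on $H$ in (E), and whether the exponent $5/4$ occurs in games of size polynomial in $N$.

## Appendix: Proofs

### A. Proof of the Upper Bound in Theorem 1.A

We first state three lemmas.

**Lemma 1.** *If $f$ is TP-2, there is an $f$-certificate in $[-1,1]^2$ containing a promise $w\in\mathcal K_{x_1}$ with $w(s_1)=V_f$.*

*Proof.* Let $\mathcal K_x$ consist of the $w\in[-1,1]^2$ for which one defender strategy has worst-case cost at most $w(s)$ from $(x,s)$ for both $s$. The set is non-empty. It is compact, because worst-case costs are continuous in the product topology on behavior strategies. It is convex, because the defender can mix strategies with a private coin. An optimal strategy supplies the required $w$.

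Splitting a strategy into its first move and its continuations gives (1), with $w_{a,x',o}$ the worst-case costs of the continuations. Fix $(a,x')$ and write $w_o=w_{a,x',o}$. We show by induction on $M$ that $(w_o)$ can be made monotone within $\mathcal K_{x'}$ without increasing $\sum_of_s(o)w_o(s)$ for either $s$.

Replace each $w_o$ by a Pareto-minimal point below it. If the result is not monotone, then for some $o$,
$$w_o(0)>w_{o+1}(0),\qquad w_o(1)<w_{o+1}(1).$$
Put $F_s=f_s(o)+f_s(o+1)$. By TP-2 there is $\lambda\in[0,1]$ with $\lambda F_0\le f_0(o)$ and $\lambda F_1\ge f_1(o)$. Replace both points by $\lambda w_o+(1-\lambda)w_{o+1}$. The sum for state $s$ changes by
$$(\lambda F_s-f_s(o))\,(w_o(s)-w_{o+1}(s))\le0.$$
Now merge $o$ and $o+1$, which preserves TP-2, and apply the induction hypothesis. ∎

**Lemma 2.** *For any $f$ there is a random variable $Z\ge0$ with $\mathbb EZ^2\lesssim(\log H)/n$ such that, for $s=0,1$ and all monotone $\psi:\mathcal O\to\mathbb R$,*
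$$|\hat f_s\psi-f_s\psi|\le Z\Big(\sqrt{\operatorname{Var}_{f_s}\psi}+\frac{\max\psi-\min\psi}{\sqrt H}\Big).\tag{3}$$

*Proof.* Fix $s$. By the quantile transformation, we may take $f_s$ uniform on $(0,1)$ and $\psi$ a monotone step function. Subtract the median $\psi(1/2)$, so that $\|\psi\|_2^2\le2\operatorname{Var}\psi$. We treat the half $g=|\psi|\mathbf 1_{(0,1/2]}$, which is non-increasing. The other half is symmetric.

Let $\hat F$ be the empirical distribution function, let $J=\lceil\log_2H\rceil$, and put $D_j=\sup_{u\le2^{-j}}|\hat F(u)-u|$. The process $(\hat F(u)-u)/(1-u)$ is a martingale, so Doob's inequality gives $\mathbb ED_j^2\le8\cdot2^{-j}/n$. Thus $Z_0^2=\sum_{j=1}^J2^jD_j^2$ has mean at most $8J/n$.

For $y\ge g(2^{-j})$, the set $\{g>y\}$ is an initial interval of length at most $2^{-j}$. Integrating over $y$ gives
$$|(\hat f_s-f_s)g|\le\sum_{j<J}D_j\,g(2^{-j-1})+D_J\max g\le2Z_0\|g\|_2+\frac{Z_0\max g}{\sqrt H}.$$
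The last step uses Cauchy–Schwarz and $\sum_j2^{-j-2}g(2^{-j-1})^2\le\|g\|_2^2$. Take $Z$ to be three times the sum of the variables $Z_0$ for both halves and both states. ∎

**Lemma 3.** *Let $\kappa=Z\sqrt H\le1/3$, and let $(p,q)$ be $(f,\hat f)$ or $(\hat f,f)$. Put $\Phi(u)=u-\kappa u^2/2$. The map*
$$w'(s)=\Phi(w(s))+4\kappa\rho(x,s)+14\kappa,\qquad w\in\mathcal K_x,$$
*turns every $p$-certificate in $[-3,3]^2$ into a $q$-certificate, with $\|w'-w\|_\infty\le18\kappa$. A strategy that follows the first from $w$ follows the second from $w'$.*

*Proof.* The function $\Phi$ is concave, non-decreasing on $(-\infty,3]$, and 2-Lipschitz on $[-3,3]$. Let $\psi$ be monotone with values in $[-3,3]$, and let $v^2=\operatorname{Var}_{f_s}\psi$. Then $f_s\Phi(\psi)=\Phi(f_s\psi)-\kappa v^2/2$. Apply (3) to $\Phi(\psi)$ if $q=\hat f$, and to $\psi$ if $q=f$. In both cases,
$$q_s\Phi(\psi)-\Phi(p_s\psi)\le-\frac{\kappa v^2}2+2Zv+\frac{12Z}{\sqrt H}\le\frac{14\kappa}H.\tag{4}$$
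For $|c|\le1$ and $|u|\le3$, expanding the square gives
$$\Phi(c+\gamma u)\ge c+\gamma\Phi(u)-4\kappa|c|.\tag{5}$$

Write (1) as $w(s)\ge\mathbb E[c+\gamma p_{s'}\psi]$, where $\psi(o)=w_{a,x',o}(s')$ and the expectation is over $(a,x',s')$. Monotonicity of $\Phi$, Jensen's inequality, (5), and (4) yield
$$\Phi(w(s))\ge\mathbb E\big[c-4\kappa|c|+\gamma q_{s'}\Phi(\psi)\big]-14\kappa/H.$$
Add $4\kappa\rho(x,s)\ge4\kappa\,\mathbb E[|c|+\gamma\rho(x',s')]$ and $14\kappa=14\gamma\kappa+14\kappa/H$. The result is (1) for $w'$ under $q$, with the same action distribution and the transformed continuations. These are still monotone. The bound on $w'-w$ is immediate. ∎

*Proof of the upper bound.* Write each product $\pi(a)w_{a,x',o}$ as a non-negative combination of points of $\mathcal K_{x'}$ with total weight $\pi(a)$. Then (1) and monotonicity are linear constraints. Only the at most $2n$ observed values of $o$ need variables, since the others can copy a neighboring observed value. There are at most $|\mathcal X|(6nH+1)^2$ deletions, so Algorithm 1 solves polynomially many linear programs of polynomial size.

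Take any $\hat f$-certificate in $[-2,2]^2$. Add $(H-1)\delta$ to every coordinate and round up to the grid. This preserves monotonicity. It raises the left side of (1) by at least $(H-1)\delta$, and the right side by at most $\gamma H\delta=(H-1)\delta$. The rounded family is therefore a certificate, and none of its points is ever deleted. Applying this to the singletons $\{\rho(x,\cdot)\}$ shows that no set becomes empty.

Averages of the stored linear-program solutions are feasible, so the final convex hulls form an $\hat f$-certificate. The returned controller $\hat\pi$ follows it from $\hat w$, its promise being the mean of its internal state given the defender's history. Lemma 3 and (2) give
$$W_f(\hat\pi)\le\hat w(s_1)+18\kappa.$$
This also holds trivially for $\kappa>1/3$.

Now let $f$ be TP-2. If $\kappa\le1/18$, then Lemma 1, Lemma 3, and rounding give $\hat w(s_1)\le V_f+18\kappa+1/n$. The exploitability is thus at most $36\kappa+1/n$, a bound that is trivial for $\kappa>1/18$. By Lemma 2, its mean is $\lesssim\sqrt{H\log H/n}$. ∎

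### B. Proof of Theorem 2

We use Blackwell's theorem for pairs of distributions [11]: if every test for $q$ is matched by a test for $p'$ with no larger error of either kind, then $q_k=\Lambda p'_k$ for one kernel $\Lambda$ and $k=0,1$.

Order the outcomes of $p$ by increasing $p_1/p_0$ and spread them uniformly over consecutive subintervals of $[0,1]$. This operation is a reversible kernel, so we may assume that $p_0,p_1$ are the resulting distributions. Put $\alpha(t)=p_0((t,1])$ and $\beta(t)=p_1([0,t])$. By the Neyman–Pearson lemma, every point of $\mathcal E(p)$ is coordinatewise at least $(\alpha(t),\beta(t))$ for some $t$.

Let $\Psi(x)=\sin^2((\angle x-\eta)_+)$. Define $p'$ by
$$p'_0((t,1])=\Psi(\alpha(t)),\qquad p'_1([0,t])=\Psi(\beta(t)),$$
and place the remaining mass of $p'_0$ at $-1$ and that of $p'_1$ at $2$. The test $\mathbf 1\{\cdot>t\}$ has errors $(\Psi(\alpha(t)),\Psi(\beta(t)))$ under $p'$. Since $u\preceq_\eta v$ implies $\Psi(u_i)\le v_i$, Blackwell's theorem gives $\Lambda$ with $\Lambda p'_k=q_k$. Hence $h(\Lambda p_k,q_k)\le h(p_k,p'_k)$.

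On $[0,1]$, the density of $p'_0$ with respect to $p_0$ is $\Psi'(\alpha(t))$, and $\alpha(t)$ is uniform under $p_0$. The same holds for $p_1$ and $\beta$. Substituting $x=\sin^2y$ and then $z=2y-\eta$, we obtain
$$\begin{aligned}1-h^2(p_k,p'_k)&=\int_0^1\sqrt{\Psi'(x)}\,dx=\frac12\int_\eta^{\pi-\eta}\sqrt{\sin^2z-\sin^2\eta}\;dz\\&\ge\frac12\int_\eta^{\pi-\eta}\Big(\sin z-\frac{\sin^2\eta}{\sin z}\Big)dz=\cos\eta-\sin^2\eta\,\log\cot\frac\eta2.\end{aligned}$$
This is at least $1-\eta^2/2-\eta^2\log(2/\eta)\ge1-\eta^2\log(4/\eta)$. ∎

### C. Proof of the Upper Bounds in Theorem 1.B–D and of Corollary 1

In this subsection and the next, we use up to three independent batches of $n$ samples and assume that $n$ exceeds a suitable constant. This affects only the constants in the results.

A *quantizer* is a map $Q$ from $\mathcal O$ to a finite set. Its *loss* is
$$\operatorname{loss}(Q)=\min_\Lambda\max_kh(\Lambda Qf_k,f_k).$$
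We write $\pi\circ\Lambda$ for the strategy that passes each observation through the kernel $\Lambda$ and then uses $\pi$.

**Lemma 4.** *In every game:*

*(i) $|W_p(\pi)-W_q(\pi)|\lesssim\sqrt H\max_kh(p_k,q_k)$.*

*(ii) $W_p(\pi\circ\Lambda)\le W_{\Lambda p}(\pi)$, and hence $V_p\le V_{\Lambda p}$.*

*(iii) For every quantizer $Q$ and every family $g$ on its range,*
$$W_f(\pi\circ Q)-V_f\le W_g(\pi)-V_g+C\sqrt H\big(\operatorname{loss}(Q)+\max_kh(Qf_k,g_k)\big).$$

*Proof.* (i) Fix both strategies and let $\bar h=\max_kh(p_k,q_k)$. Given any history, the two laws of the next step have affinity $1-h^2$ at least $1-\bar h^2$. The laws of the first $t$ steps thus have affinity at least $(1-\bar h^2)^t$, and total variation distance at most $\bar h\sqrt{2t}$. The discounted costs at times $jH+1,\dots,(j+1)H$ have absolute sum at most $\gamma^{jH}\le e^{-j}$. So the expected costs differ by at most $\sum_{j\ge0}2e^{-j}\bar h\sqrt{2(j+1)H}$.

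(ii) Reveal the outputs of $\Lambda$ to the attacker. Given the output and the current regime, the original observation is independent of the past and has no further effect on the defender or the dynamics. An attacker in the game with family $\Lambda p$ can therefore generate it privately.

(iii) By (ii), $W_f(\pi\circ Q)\le W_{Qf}(\pi)$ and $V_{Qf}\le V_{\Lambda Qf}$. Use (i) to compare $Qf$ with $g$, and $\Lambda Qf$ with $f$. ∎

Suppose that $Q$ has at most $m$ values and that $g$ is the empirical version of $Qf$ on a fresh batch. Then $\mathbb Eh^2(Qf_k,g_k)\le\mathbb E\chi^2(g_k\|Qf_k)\le m/n$. Solving the game for $g$ gives expected exploitability
$$\lesssim\sqrt H\Big(\mathbb E\operatorname{loss}(Q)+\sqrt{Km/n}\Big).\tag{6}$$
Taking $Q$ to be the identity proves the upper bound in (D).

We need two further facts. The first is the relative deviation inequality of Vapnik and Chervonenkis [24, Thm. 5.1]. For a class of sets $I$ of VC dimension $d$, it gives $|\sqrt{\hat p(I)}-\sqrt{p(I)}|\lesssim\sqrt{d\log n/n}$ for all $I$ with probability at least $1-1/(2n)$. Applying it also to the complements shows that, with probability at least $1-1/n$,
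$$|\angle\hat p(I)-\angle p(I)|\le\eta_n:=C\sqrt{d\log n/n}\quad\text{for all }I.\tag{7}$$
Except in Corollary 1, the sets are intervals and $d=2$.

The second fact is that $\preceq_\eta$ is preserved under convex combinations. Indeed, the function $x\mapsto\sin^2\min(\angle x+\eta,\pi/2)$ is concave: it equals
$$x\cos^2\eta+(1-x)\sin^2\eta+\sqrt{x(1-x)}\,\sin2\eta$$
until this expression reaches its maximum 1, and it is constant afterwards.

**Lemma 5.** *Let $P\subset[0,1]^2$ be finite and $0<\eta\le1/2$. There is $P'\subseteq P$ with $|P'|\lesssim\eta^{-1/2}\log(1/\eta)$ such that every $v\in\operatorname{conv}P$ has some $u\in\operatorname{conv}P'$ with $u\preceq_{2\eta}v$.*

*Proof.* By convexity, it suffices to treat the Pareto-minimal vertices of $\operatorname{conv}P$. They form a monotone convex chain. Cut $[0,1]$ at $2^{-j}$ and $1-2^{-j}$ for $1\le j\le J=\lceil\log_2(1/\eta)\rceil$. The vertices lie in at most $4J$ of the resulting product cells.

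Rescale one cell to the unit square. The subchain of its vertices has length at most 2 and turns by at most $\pi/2$. Label each vertex by the accumulated length plus the accumulated turning. Group the labels into ranges of width $\sqrt\eta$, and keep the first and last vertex of each group. This keeps $O(\eta^{-1/2})$ vertices. A group has length and turning at most $\sqrt\eta$, so each of its vertices is within distance $\eta$ of its chord.

In the original scale, each coordinate moves by at most $\eta|I|$ within its interval $I$. On an interior interval, the derivative of $\angle$ is at most $(2|I|)^{-1/2}$, so the angle moves by at most $\eta$. On an end interval, $|I|\le\eta$, so it moves by at most $\angle(\eta^2)\le2\eta$. ∎

**Lemma 6.** *Let $K=2$, let $f$ be TP-2, and let $\eta_n\le\eta\le1/8$. From $n$ samples one can compute a quantizer $Q$ into $m\lesssim\eta^{-1/2}\log(1/\eta)$ intervals such that $\operatorname{loss}(Q)\lesssim\eta\sqrt{\log(1/\eta)}$ with probability at least $1-2/n$.*

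*Proof.* Let $P$ consist of the empirical error points of the tests $\mathbf 1\{o>j\}$, $0\le j\le M$. Let $Q$ cut at one threshold for each point selected by Lemma 5. Assume (7) for both regimes, and take $v\in\mathcal E(f)$.

By TP-2 and the Neyman–Pearson lemma, some mixture of threshold tests has errors at most $v$. Its empirical error point $\hat v$ satisfies $\hat v\preceq_{\eta_n}v$. Lemma 5 gives a mixture of the selected tests with empirical error point $\hat u\preceq_{2\eta}\hat v$. Its true error point $u\in\mathcal E(Qf)$ satisfies $u\preceq_{\eta_n}\hat u$. Thus $u\preceq_{4\eta}v$, and Theorem 2 applies. ∎

*Proof of the upper bound in (B).* Take $\eta=n^{-2/5}$ in Lemma 6. Then (6) is $\lesssim n^{-2/5}\sqrt{H\log n}$, which is at most $\varepsilon$ for some $n\lesssim(N\log N)^{5/4}$. ∎

*Proof of Corollary 1.* Use (7) for all sets $\{g>\lambda\}$. Choose $\hat g\in\mathcal G$ such that, for the empirical error point $\hat v$ of each of these sets, some mixture of thresholds on $\hat g$ has empirical error point $\preceq_{2\eta_n}\hat v$. On the event (7), $g^*$ is a valid choice, by the Neyman–Pearson lemma.

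For every $v\in\mathcal E(f)$, some mixture of thresholds on $\hat g$ then has empirical error point $\preceq_{3\eta_n}v$. Continue as in Lemma 6 with thresholds on $\hat g$ and $\eta=\max(n^{-2/5},\eta_n)$. Now (6) is $\lesssim\eta\sqrt{H\log n}$, which gives the claim. ∎

*Proof of the upper bound in (C).* Form independent pairs $(k,o)$ by drawing $k$ uniformly and taking an unused sample from $f_k$. Let $\mu$ be the law of $o$ and $r(\cdot\mid o)$ the conditional law of $k$. Write $h_\mu^2$ and $\mathrm{KL}_\mu$ for divergences between conditional laws, averaged over $\mu$. Let $m=\lceil n^{1/3}\rceil$.

*Approximation.* For $j<k$, the angle $\angle\big(f_k/(f_j+f_k)\big)$ is non-decreasing where it is defined. So at most $K^2m$ cuts ensure that all these angles vary by at most $1/m$ on each interval. For $o,o'$ of positive mass in one interval, put $u=\sqrt{r(\cdot\mid o)}$ and $v=\sqrt{r(\cdot\mid o')}$. Lagrange's identity gives
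$$1-\langle u,v\rangle\le1-\langle u,v\rangle^2=\sum_{j<k}(u_jv_k-u_kv_j)^2\le K^2/m^2.$$
Thus $r$ is within $K^2/m^2$ in $h^2_\mu$ of a step function.

*A finite class.* Allow cuts only at the ends of $\mathcal O$ and next to values observed in a first batch of $n$ pairs. By (7), with probability at least $1-1/n$, every interval without a sample has $\mu$-mass $\lesssim(\log n)/n$. Let $\mathcal F$ consist of the conditional laws that are step functions with at most $K^2m$ allowed cuts and whose values are positive multiples of $1/n$. Then $\log|\mathcal F|\le C_Km\log n$.

Moving each cut to an end of the sample-free interval containing it, and rounding the values, gives $r'\in\mathcal F$ with $h_\mu^2(r,r')\le C_K(m^{-2}+m\log n/n)$. We have $r/r'\le n$, and $x\log x-x+1\lesssim(\sqrt x-1)^2\log n$ on $[0,n]$. Therefore $\mathrm{KL}_\mu(r\|r')\le C_Kn^{-2/3}\log^2n$.

*Selection.* Let $\hat r$ maximize the likelihood over $\mathcal F$ on a second batch. Every $\tilde r\in\mathcal F$ satisfies
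$$\mathbb E\exp\Big(nh_\mu^2(r,\tilde r)+\frac12\sum_i\log\frac{\tilde r(k_i\mid o_i)}{r(k_i\mid o_i)}\Big)\le1.$$
Summing over $\mathcal F$ and using Jensen's inequality gives $n\,\mathbb Eh_\mu^2(r,\hat r)\le\log|\mathcal F|+\frac n2\mathrm{KL}_\mu(r\|r')$.

Let $Q$ be the partition underlying $\hat r$, and let $\Lambda$ draw from $\mu$ within each interval. Applying $\Lambda Q$ to $o$ leaves the joint law $\mu\hat r$ unchanged. By data processing and the triangle inequality, it moves $\mu r$ by at most $2h_\mu(r,\hat r)$. Hence $\operatorname{loss}(Q)\le2\sqrt K\,h_\mu(r,\hat r)$. Now (6) is at most $C_K\sqrt H\,n^{-1/3}\log n$, as required. ∎

### D. Proof of Theorem 1.E

For pairs $p,g$, define
$$\operatorname{dist}(p,g)=\max_k\Big(\max_j\Big|\sum_{o\le j}(p_k(o)-g_k(o))\Big|+\|p_k-g_k\|_1^2\Big).$$

**Lemma 7.** *Let the attacker be static and let $p$ be TP-2. Some optimal strategy $\pi_p$ satisfies $W_g(\pi_p)\le V_p+CH^2\operatorname{dist}(p,g)$ for all pairs $g$.*

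*Proof.* Repeatedly merge adjacent observations whose vectors $(p_0(o),p_1(o))$ are linearly dependent. A kernel undoes this under $p$, so $V_p$ is unchanged by Lemma 4(ii). Also, $\operatorname{dist}$ does not increase. We may thus assume $p_0(o)p_1(o+1)>p_1(o)p_0(o+1)$ for all $o$. Let $\pi_p$ be optimal.

Fix $t\ge2$ and a defender history up to, but excluding, $o_t$. For a continuation strategy $\pi'$, let $u_k(\pi')$ be its expected discounted cost from time $t$ under $p$, on the event that this history occurs and $\sigma(s_t)=k$. The continuation $\pi_o$ that $\pi_p$ uses after $o_t=o$ minimizes $p_0(o)u_0+p_1(o)u_1$. Comparing the optimality conditions at $o$ and $o+1$ shows that $u_0(\pi_o)$ is non-decreasing and $u_1(\pi_o)$ is non-increasing in $o$. Summing over histories gives monotone functions $\psi_{t,k}(o)$, bounded by $\gamma^{t-1}$ in absolute value.

Let $J_t$ be the cost of $\pi_p$ when observations are drawn from $g$ up to time $t$ and from $p$ afterwards. Then $J_1=V_p$ and $J_t\to W_g(\pi_p)$. If all other observations came from $p$, switching $o_t$ to $g$ would change the cost by $\sum_k(g_k-p_k)\psi_{t,k}$. Summation by parts bounds this by $C\gamma^{t-1}\operatorname{dist}(p,g)$.

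Let $e=\max_k\|p_k-g_k\|_1$. Drawing the earlier observations from $g$ changes the law of the past by at most $te$ in $\ell_1$. Given any past, the switch at time $t$ changes the cost by at most $\gamma^{t-1}e$. Hence $J_t-J_{t-1}\lesssim t\gamma^{t-1}\operatorname{dist}(p,g)$, and we sum over $t$. ∎

*Proof of Theorem 1.E.* Apply Lemma 6 with $\eta=\eta_n$. Then $p=Qf$ is TP-2 on $m\lesssim\sqrt n$ values, and $\mathbb E\operatorname{loss}(Q)\lesssim(\log n)/\sqrt n$. The empirical pair $\hat p$ of a fresh batch satisfies $\mathbb E\operatorname{dist}(\hat p,p)\lesssim n^{-1/2}+m/n$.

Let $g$ minimize $\operatorname{dist}(\cdot,\hat p)$ over TP-2 pairs, so that $\operatorname{dist}(g,p)\le4\operatorname{dist}(\hat p,p)$. Since $V_g\le W_g(\pi_p)$, two applications of Lemma 7 give $W_p(\pi_g)\le V_p+CH^2\operatorname{dist}(g,p)$. By Lemma 4(iii), applied with the family $p$, the expected exploitability of $\pi_g\circ Q$ is $\lesssim H^2(\log n)/\sqrt n$. ∎

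### E. Proof of the Lower Bounds in Theorem 1.A, 1.C, and 1.D

Take the stopping game with $L=1$, $\phi_1=0$, $R_{\rm st}=1$, $R_{\rm cost}=-1$, and $R_{\rm int}=-1/H$. It satisfies $\rho\le1$. Let $\tau$ be the defender's stopping time. Seen from time $t\le\tau$, the cost is $\gamma^{\tau-t}$ if no intrusion ever starts. It is $1-2\gamma^{\tau-t}$ if an intrusion is under way and is never aborted. Put $\ell=\lfloor H/8\rfloor$.

We first show that a defender who knows $f$ benefits even from a weak signal.

**Lemma 8.** *For large $H$ and every $f$, $\;V_f\le\gamma/3-\mathrm{TV}(f_0^{\otimes\ell},f_1^{\otimes\ell})/50$.*

*Proof.* The defender waits until $T=2\ell+1$ and applies an optimal test to $o_{\ell+2},\dots,o_T$. From then on, it stops with a constant probability per step. This probability is chosen so that $\mathbb E\gamma^{\tau-T}$ equals $q_-+0.04$ if the test selects $f_1$, and $q_-$ otherwise. Let $\bar q_s$ be the mean of this quantity under $f_s$. Then $\bar q_1-\bar q_0=0.04\,\mathrm{TV}$. Choose $q_-$ so that
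$$\bar q_0+2\bar q_1=\gamma^{2-T}.$$
As $H\to\infty$, we have $\gamma^{2-T}/3\to e^{1/4}/3=0.428\ldots$ and $\gamma^\ell\to e^{-1/8}=0.882\ldots$. So for large $H$, uniformly in $f$,
$$q_-+0.04\le1/2,\qquad\gamma^\ell q_-\ge1/3.\tag{8}$$

We claim that never starting and never aborting is a best response. It suffices to check one-step deviations. Aborting is not profitable, because continuing yields $1-2\,\mathbb E\gamma^{\tau-t}\ge0$ by (8).

Let $y_s$ be the conditional mean of $\gamma^{\tau-t-1}$ given $o_2,\dots,o_t$ and $\tau>t$, when later observations come from $f_s$. Starting at time $t$ is not profitable if $y_0\ge1-2y_1$. For $t\le\ell+1$, we have $y_0+2y_1=\gamma^{1-t}\ge1$. For later $t$, we have $y_s\ge\gamma^\ell q_-\ge1/3$. This proves the claim.

The worst-case cost is therefore $\gamma^{T-1}\bar q_0=\gamma/3-\frac23\gamma^{2\ell}(\bar q_1-\bar q_0)$, and $\gamma^{2\ell}\ge3/4$. ∎

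Next we hide the direction of the signal. For $\theta\in\{0,1\}^d$, put
$$f_1^\theta=f_0\,(1+\psi_\theta),\qquad\psi_\theta=(12n)^{-1/2}\sum_j\theta_je_j.$$
We use two families. Unused observations receive probability zero.

- **Family I.** Let $d=\lfloor\log_4\ell\rfloor-1$. On $d+1$ observations, let $f_0(o>j)=4^{-j}$ for $1\le j\le d$. Let $e_j$ be $\mathbf 1\{o>j\}$, centered and normalized under $f_0$. Every pair $(f_0,f_1^\theta)$ is TP-2, and $\|\sum_j\theta_je_j\|_\infty^2\le4^{d+1}\le\ell$.
- **Family II.** On $2d$ observations, let $f_0$ be uniform and $e_j=\sqrt d\,(\mathbf 1\{o=2j\}-\mathbf 1\{o=2j-1\})$. Here $\|\sum_j\theta_je_j\|_\infty^2\le d$.

In both families, $f_0e_j=0$, and the Gram matrix $G_{ij}=f_0(e_ie_j)$ satisfies $G_{jj}=1$ and $0\le G_{ij}\le2^{-|i-j|}$. Its row sums are at most 3. For $n\ge dH$, all $f_1^\theta$ are distributions.

**Lemma 9.** *There are absolute constants $\beta>0$, $d_0$, and $H_0$ such that, in either family, if $d\ge d_0$, $H\ge H_0$, and $n\ge dH$, every learner has expected exploitability at least $2\beta\sqrt{dH/n}$ for some $\theta$.*

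*Proof.* Draw the $\theta_j$ independently with mean $\beta\le1/2$. We fix $\beta$ at the end, and take $d_0$ and $H_0$ large in terms of it.

*The value.* By Chebyshev's inequality, $\sum_j\theta_j\ge\beta d/2$ with probability at least $1/2$. On this event, $u=\ell\,f_0\psi_\theta^2$ satisfies
$$\frac{\ell\beta d}{24n}\le u\le\frac{\ell d}{4n}\le\frac1{16},\qquad\|\psi_\theta\|_\infty^2\le u.$$
Under $f_0^{\otimes\ell}$, write the likelihood ratio as $1+S+R$ with $S=\sum_{i\le\ell}\psi_\theta(o_i)$. Then $\mathbb ES^2=u$, $\mathbb ES^4\le4u^2$, and $\mathbb ER^2\le e^u-1-u\le u^2$. Hölder's inequality gives $\mathbb E|S|\ge\sqrt u/2$. Hence $\mathrm{TV}\ge(\sqrt u/2-u)/2\ge\sqrt u/8$. By Lemma 8,
$$\mathbb EV_f\le\gamma/3-c_1\sqrt{\beta dH/n},\tag{9}$$
where $c_1>0$ does not depend on $\beta$.

*The learner's information.* Let $P_i$ be the law of $i$ samples from $f_1^\theta$, averaged over $\theta$, and let $k_i=\mathrm{KL}(P_i\|f_0^{\otimes i})$. The increment $k_{i+1}-k_i$ is the expected divergence from $f_0$ of the posterior predictive distribution. These distributions form a martingale. By convexity, the increments are non-decreasing and at most $\max_\theta f_0\psi_\theta^2\le d/(4n)$.

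For an independent copy $\theta'$ of $\theta$,
$$k_{4n}\le\log\mathbb E\big(1+f_0(\psi_\theta\psi_{\theta'})\big)^{4n}\le\log\mathbb Ee^{\theta^\top G\theta'/3}\le\log\mathbb Ee^{2\beta\sum_j\theta'_j}\le4\beta^2d.$$
The first step is $\mathrm{KL}\le\log(1+\chi^2)$. The last two use $e^y-1\le2y$ on $[0,1]$. It follows that the first $2n$ increments are at most $2\beta^2d/n$.

Consider the training data together with $t$ new observations, drawn either from $f_1^\theta$ or from $f_0$. After averaging over $\theta$, the divergence between these two laws is $k_{n+t}-k_n$. By Pinsker's inequality, their total variation distance is at most $(\beta+\mathbf 1\{t>n\})\sqrt{dt/n}$. Write $\mathbb E_1$ and $\mathbb E_0$ for the two expectations. Since $\gamma^{\tau-1}=\sum_{t\ge0}(\gamma^t/H)\mathbf 1\{\tau\le t+1\}$, Cauchy–Schwarz gives
$$(\mathbb E_1-\mathbb E_0)\gamma^{\tau-1}\le(\beta+\gamma^{n/2})\sqrt{dH/n}\le2\beta\sqrt{dH/n},$$
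where we used $\gamma^{n/2}\le e^{-d/2}\le\beta$.

*The learner's cost.* Let the attacker start at time 1 with probability $1/3$, and otherwise never start. It never aborts. Then
$$\mathbb EW_f(\hat\pi)\ge\tfrac23\mathbb E_0\gamma^{\tau-1}+\tfrac13\big(\gamma-2\,\mathbb E_1\gamma^{\tau-1}\big)\ge\gamma/3-2\beta\sqrt{dH/n}.$$
The first inequality also covers $\tau=1$, where the actual cost is $1\ge\gamma-2$. Subtract (9) and choose $\beta$ with $c_1\sqrt\beta\ge4\beta$. ∎

*Proof of the lower bounds.* For $\varepsilon\le\beta$, take $n=\lfloor\beta^2dN\rfloor\ge dH$. Lemma 9 gives expected exploitability at least $2\varepsilon$. Since a learner may discard samples, $n^*\ge\beta^2dN$. Family I proves (A), and Family II with $d=\lfloor M/2\rfloor$ proves (D).

For (C), use Family II with $d=\lfloor\beta\sqrt N/2\rfloor$, so that $n\ge3d^3$. Put $m=2d$ and $p_o=o/(m+1)$, and define three regimes by
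$$\frac{2(1-p_o)}m,\qquad\frac{1+\psi_\theta(o)}m,\qquad\frac{2p_o}m.$$
Consecutive values of $p_o$, and of $1-p_o$, differ by a factor of at least $1+1/m$. Also $\|\psi_\theta\|_\infty\le1/(3m)$. Hence the family is TP-2.

Split the no-intrusion state into two hidden states with the first and third regimes, chosen by a fair coin at each step. Give the intrusion state the middle regime. Without an intrusion, the observations are again independent and uniform. Given the observation, the coin has no effect on the future, so seeing it does not help the attacker. Thus $W_f$ and $V_f$ are as in Family II. The samples from the outer regimes do not depend on $\theta$, so $n^*\ge\beta^2dN\gtrsim N^{3/2}$. Any further regimes can be unused copies of the last one. ∎

### F. Proof of the Lower Bound in Theorem 1.B

*The distributions.* Let $m=3d$ be large, with $m^2\ge\sqrt H$. Put $p_o=o/(m+1)$ and $\delta=(m+1)^{-2}$, and let $\upsilon$ be uniform on $\{1,\dots,m\}$. For $\theta\in\{\pm1\}^d$, let $\psi_\theta$ equal $\theta_j(\frac12,-1,\frac12)$ on the $j$th triple of observations. Define
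$$\mu_\theta=(1+\delta\psi_\theta)\upsilon,\qquad f_1(o)=2p_o\mu_\theta(o),\qquad f_0(o)=2(1-p_o)\mu_\theta(o).$$
These are distributions, because $\psi_\theta$ is orthogonal to affine functions. The pair is TP-2.

*The game.* Play proceeds in rounds of two steps. In the first step, the regime is 0, and the attacker either passes or chooses $v\in\{\pm1\}^m$. Its choice is stored in the hidden state. In the second step, the regime is a fair bit $y$, and the defender chooses $a\in\{1,\dots,m\}$ after seeing the observation.

The hidden state also contains a counter $z$. It starts at 0 and is absorbed at $\pm R$, where $R=\lceil4\sqrt H\rceil$. Until absorption, it moves by $\pm1$ after each round. The mean of the move is $\xi=0$ after a pass, and otherwise
$$\xi=\tfrac14\big[(p_a-y)^2-\upsilon(p(1-p))+v(a)-\upsilon v\big]\in[-1,1].$$
The cost per step is $z/(RH)$, so $\rho\le1$. The expected total cost is
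$$\frac1R\sum_{i\ge1}\gamma^{2i}\,\mathbb E\big[\xi_i\mathbf 1\{\text{not absorbed before round }i\}\big].\tag{10}$$

Given the history at the start of round $i$, the defender's strategy induces a kernel $\Lambda_i(a\mid o)$, which depends only on the defender's part of that history. The attacker knows this kernel. The observation has law $\mu_\theta$, and $\mathbb P(y=1\mid o)=p_o$. The best choice of $v$ therefore gives conditional mean $\frac14(D(\theta,\Lambda_i)+e_\theta)$, where
$$D(\theta,\Lambda)=\sum_{o,a}\mu_\theta(o)\Lambda(a\mid o)(p_a-p_o)^2+\|\Lambda\mu_\theta-\upsilon\|_1$$
and $e_\theta=(\mu_\theta-\upsilon)(p(1-p))$. Taking second differences within the triples shows that $|e_\theta|\le\delta^2$.

*The value.* A defender who knows $\theta$ can make its action uniform by moving total mass $\delta/3$ between adjacent observations. Then $D\le\delta^2$, so (10) gives $V_f\le\sqrt H\,\delta^2$.

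*A good kernel reveals $\theta$.* Let $\nu=\mu_\theta-\mu_{\theta'}$. We have $|\nu|\le4\delta\mu_\theta$, and $(p_a-p_o)^2\ge\delta$ for $a\ne o$. Hence
$$\|\nu-\Lambda\nu\|_1\le2\sum_o|\nu(o)|\,(1-\Lambda(o\mid o))\le8D(\theta,\Lambda).$$
Also $\|\Lambda\nu\|_1\le D(\theta,\Lambda)+D(\theta',\Lambda)$. If $\theta'$ minimizes $D(\cdot,\Lambda)$, then $\|\nu\|_1\le10D(\theta,\Lambda)$. Each coordinate in which $\theta$ and $\theta'$ differ contributes $4\delta/m$ to $\|\nu\|_1$. So $D(\theta,\Lambda)<\delta/30$ implies that they differ in at most $d/4$ coordinates.

Now draw $\theta$ uniformly. The attacker's choices do not affect what the defender observes. For $i\le H$, the kernel $\Lambda_i$ of the learned strategy depends on $\theta$ only through at most $2n+2H$ observations, which are independent given $\theta$. Each has density $1+\delta\psi_\theta$ with respect to a law that does not depend on $\theta$. The mutual information between $\theta$ and $\Lambda_i$ is thus at most $(2n+2H)\delta^2$.

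A Hamming ball of radius $d/4$ has probability at most $e^{-d/8}$. Fano's inequality gives
$$\mathbb P\big(D(\theta,\Lambda_i)<\delta/30\big)\le\frac{(2n+2H)\delta^2+\log2}{d/8}\le\frac14,$$
provided that $n\le m^5/400$ and $m$ is large. Here we used $H\le m^4$.

*The attack.* Whenever $D(\theta,\Lambda_i)\ge\delta/30$, the attacker mixes its best $v$ with passing so that the conditional mean of $\xi_i$ is exactly $\delta/200$. Otherwise it passes. Over $H$ rounds, the accumulated drift is at most $H\delta\le\sqrt H$, and the martingale part of $z$ has variance at most $H$. By Kolmogorov's inequality, absorption within $H$ rounds has probability at most $1/9$.

Each of the first $H$ expectations in (10) is therefore at least $\delta/400$, and the later ones are non-negative. Since $\gamma^{2H}\ge1/16$, we obtain $\mathbb EW_f(\hat\pi)\gtrsim\sqrt H\,\delta$. For large $m$, the expected exploitability is thus at least $c_2\sqrt H/m^2$, for an absolute constant $0<c_2\le1$.

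Finally, let $m$ be the largest multiple of 3 with $m^2\le c_2\sqrt N/2$. For $\varepsilon\le\varepsilon_0$, this $m$ is large and satisfies $m^2\ge\sqrt H$ and $m\le M$. The expected exploitability is at least $2\varepsilon$ whenever $n\le m^5/400$. Hence $n^*\gtrsim N^{5/4}$. ∎
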